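\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath,tabularx}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\Cb}{\overline{C}}
\newcommand{\ub}{\overline{u}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Var}{\operatorname{Var}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{Limits of decay rate improvement and the minimal settling time
for a nonlinear dispersed flow reactor at large P\'eclet numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fast the inlet concentration can drive a dispersed flow tubular reactor with a reaction of order $n>0$ to a steady state. Yevgenieva, Zuyev, and Benner obtained the decay rate $\lambda_T=v^2/(16D_{ax})$ and asked how sharp it is. We compare it with all nonnegative feeds and show that, at large P\'eclet numbers, the answer changes at twice the residence time. On any shorter fixed horizon, no feed, however large, gives an average rate above a constant multiple of $\lambda_T$. On any longer horizon, an exponentially small correction of the constant feed reaches the steady state exactly. The initial profiles are uniformly bounded and Lipschitz, and the first assertion requires a deviation that does not vanish near the inlet. For $n<1$, we assume that the plug flow steady state does not exhaust the reactant. The main tool is a similarity principle for parabolic equations with real time-dependent potentials, whose constant is independent of the dispersion.
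\end{abstract}

\noindent\textbf{Novelty statement.} Under the above assumptions, the following results are obtained:
\begin{itemize}
\item A lower bound for the deviation from the steady state is proved for the nonlinear model, with no restriction on the size of the nonnegative feed.
\item The minimal time of exact settling is shown to converge to twice its plug flow value as the dispersion vanishes.
\item A similarity principle with an optimal constant is established. It transfers signs and sizes of boundary values between equations whose potentials differ by a function of bounded spatial variation.
\end{itemize}

\section{Introduction}

The time that a tubular reactor needs to recover from a disturbance, or to pass to a new operating point, is a basic measure of its performance. A stability theorem estimates this time for one controller. To judge the estimate, one also needs to know what no controller can achieve.

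For the isothermal dispersed flow tubular reactor (DFTR) of length $l$, with flow-rate $v$ and dispersion coefficient $D_{ax}$, Yevgenieva, Zuyev, and Benner~\cite{YZB} proved that a proportional inlet feedback gives the decay rate $\lambda_T=v^2/(16D_{ax})$. They left its sharpness open. For $n>1$, the estimate was improved in~\cite{YZPB} to the principal eigenvalue of the linear part of the closed-loop system. Both papers concern one family of feedback laws.

Arbitrary inputs have been studied for the linear transport--diffusion equation with Dirichlet conditions. Coron and Guerrero~\cite{CG} asked for the least time in which the cost of null controls stays bounded as the diffusion vanishes. After several improvements (see, e.g., \cite{Glass,Lissy,DE}), Koike and Laheurte~\cite{KL} showed that this time equals $2l/v$ for control at the inflow end. Upper and lower bounds for variable, time-independent coefficients are given in~\cite{LL}. For viscous conservation laws, uniform controllability in sufficiently large time was proved in~\cite{GG,Leautaud}. It is also known that nonnegativity of the control alone forces a positive minimal time for linear and semilinear heat equations~\cite{LTZ,PZ}.

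In this paper, we consider the nonlinear DFTR with arbitrary nonnegative feeds and small $D_{ax}$. We assume that the initial profiles are uniformly bounded and Lipschitz, that the initial deviation does not vanish near the inlet, and that the limiting steady state is positive. We prove that $\lambda_T$ is optimal up to a constant factor on each fixed horizon shorter than $2l/v$, and that the steady state can be reached exactly on each longer one (Corollary~\ref{cor}).

The value $2l/v$ is the one found in~\cite{KL} for the linear equation. Our study allows reactions of any order $n>0$. Moreover, our lower bound is not a cost estimate: it holds for individual initial profiles and for feeds of any size. Linearization does not give such a bound. The reaction produces a time-dependent potential which is not small and depends on the unknown feed, whereas the quantities to be estimated are exponentially small. We remove this potential by a similarity principle (Theorem~\ref{th_sim}).

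\section{Basic notations and auxiliary results}

\noindent\textbf{Basic notations}
\vskip 2mm
\noindent
\begin{tabularx}{\textwidth}{rX}
$Q$ & the rectangle $(0,1)\times(0,T)$ of points $(x,t)$;\\
$\Gamma$ & the union of its three sides $\{t=0\}$, $\{x=0\}$, $\{t=T\}$, listed in this order;\\
$W$ & the space $L^2(0,T;H^1(0,1))\cap C([0,T];L^2(0,1))$ of weak solutions;\\
$\mathcal B_M$ & the set of Lipschitz functions $C_0$ on $[0,1]$ with $0\le C_0\le M$, $|C_0'|\le M$;\\
$\Var_I$ & the total variation in $x$ over an interval $I$;\\
$\|b\|_*$ & $:=\int_0^T\big(|b(0+,t)|+\Var_{(0,1)}b(\cdot,t)\big)dt$, and similarly on other rectangles;\\
$y_\pm$ & $:=\max\{\pm y,0\}$.
\end{tabularx}
\vskip 2mm

The letters $K$ and $c$ denote positive constants that may change from line to line. They may depend on the fixed parameters of a statement. They never depend on the small parameter $\eps\in(0,1]$, on the feed, or on the initial profile in $\mathcal B_M$. The words ``for small $\eps$'' carry the same uniformity.

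We use the standard existence, regularity, and comparison results for parabolic equations~\cite{LSU}, together with the following two theorems.

\begin{theorem}[\textbf{Sard~\cite{Sard}}]\label{th_sard}
The critical values of a smooth real function on an open subset of $\mathbb R^2$ form a set of measure zero.
\end{theorem}

\begin{theorem}[\textbf{Kakutani--Fan--Glicksberg~\cite{Glicksberg}}]\label{th_kak}
Let $\mathcal U$ be a nonempty compact convex subset of a locally convex Hausdorff space. Let $\mathcal F$ assign to each point of $\mathcal U$ a nonempty convex subset of $\mathcal U$, and let the graph of $\mathcal F$ be closed. Then $u\in\mathcal F(u)$ for some $u\in\mathcal U$.
\end{theorem}

\section{Description of the model}

The model of~\cite{YZB} for the reactant concentration $C_A\ge0$ reads
\begin{equation*}
\begin{aligned}
\frac{\partial C_A}{\partial t}&=D_{ax}\frac{\partial^2C_A}{\partial x^2}-v\frac{\partial C_A}{\partial x}-kC_A^n,\qquad 0<x<l,\\
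C_A(0,t)&=C_{A_0}(t)+\frac{D_{ax}}{v}\frac{\partial C_A}{\partial x}\Big|_{x=0},\qquad \frac{\partial C_A}{\partial x}\Big|_{x=l}=0,
\end{aligned}
\end{equation*}
with the control $C_{A_0}\ge0$. We fix $n,k,v,l>0$ and measure length in units of $l$ and time in units of the residence time $l/v$. Put
\[
\eps=\frac1{Pe}=\frac{D_{ax}}{vl},\qquad k_0=\frac{kl}{v},\qquad f(y)=k_0y_+^n,\qquad \mathcal L=\partial_t+\partial_x-\eps\partial_x^2 .
\]
The problem becomes
\begin{equation}\label{dftr}
\mathcal LC+f(C)=0\ \text{ in }Q,\qquad (C-\eps C_x)(0,t)=u(t),\qquad C_x(1,t)=0,\qquad C(\cdot,0)=C_0 .
\end{equation}
We take $C_0\in\mathcal B_M$ with a fixed $M>0$.

\begin{definition}
A \textbf{feed} is any nonnegative function $u\in L^\infty(0,T)$. No common upper bound on the feeds is imposed.
\end{definition}

Problem~\eqref{dftr} has a unique bounded solution in $W$, also for $n<1$. To see this, replace $f$ on $[0,\infty)$ by $k_0((y+\delta)^n-\delta^n)$, $0<\delta<1$. Approximate $C_0$ by smooth elements of $\mathcal B_M$ that are constant near the endpoints, and approximate $u$, boundedly and in $L^2$, by smooth feeds with $u(0)=C_0(0)$. These \emph{regularized problems} have classical solutions with values between $0$ and the maximum of the data. Subtract two such equations and multiply by the difference of the solutions. Since $f$ is nondecreasing, this shows convergence in $W$. Multiplying by the positive part of a difference gives the comparison principle and uniqueness. Since $f(C)$ is bounded, $C_x$ is continuous in $Q$, and $C_x(x,\cdot)\in L^2(0,T)$ for $0<x<1$.

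Fix a constant feed $\ub>0$. The corresponding steady state $\Cb$ exists between the subsolution $0$ and the supersolution $\ub$, and it is unique by monotonicity of $f$. It satisfies $\Cb'(x)=-\eps^{-1}\int_x^1e^{(x-y)/\eps}f(\Cb(y))dy$. Hence it is nonincreasing, and
\begin{equation}\label{ss}
-f(\ub)\le-f(\Cb)\le\Cb'\le0,\qquad \ub-\eps f(\ub)\le\Cb(0)\le\ub .
\end{equation}
Throughout the paper, we assume that
\begin{equation}\label{nodead}
n\ge1,\qquad\text{or}\qquad 0<n<1\ \text{ and }\ \ub^{\,1-n}>(1-n)k_0 .
\end{equation}
This means that the plug flow profile, defined by $y'=-f(y)$, $y(0)=\ub$, is positive on $[0,1]$. By~\eqref{ss}, we then have $c\le\Cb\le\ub$ for small $\eps$.

The deviations $w=C-\Cb$ and $u_w=u-\ub$ satisfy
\begin{equation}\label{lin}
\mathcal Lw+aw=0\ \text{ in }Q,\qquad (w-\eps w_x)(0,t)=u_w(t),\qquad w_x(1,t)=0,
\end{equation}
with the potential
\begin{equation}\label{pot}
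a=k_0\Cb^{\,n-1}h(C/\Cb),\qquad h(y)=\frac{y^n-1}{y-1},\quad h(1)=n .
\end{equation}
We shall also consider~\eqref{lin} for an arbitrary real $a\in L^\infty(Q)$ and real data $w(\cdot,0)$, $u_w$ in $L^2$. The adjoint problem is
\begin{equation}\label{adj}
\varphi_t+\varphi_x+\eps\varphi_{xx}=a\varphi\ \text{ in }Q,\qquad \varphi_x(0,t)=0,\qquad(\varphi+\eps\varphi_x)(1,t)=0,
\end{equation}
with a real terminal value $\varphi(\cdot,T)\in L^2(0,1)$. Integration by parts gives $\frac{d}{dt}\int_0^1w\varphi\,dx=u_w(t)\varphi(0,t)$. Therefore,
\begin{equation}\label{dual}
\int_\Gamma\mathbf w\,\varphi=0,\qquad\text{where}\quad \mathbf w:=\big(w(\cdot,0),\,u_w,\,-w(\cdot,T)\big)\in L^2(\Gamma).
\end{equation}

\section{Main results}

\subsection{A similarity principle}

In this subsection, $\eps$ and $T$ are arbitrary. We start with a maximum principle for the primitive of $w\varphi$. Both factors may change sign. A discrete relative is the primitive of the Kasteleyn flow used by Kenyon and Sheffield~\cite[Section~4]{KS}.

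\begin{lemma}\label{lem_stream}
Let $w$ and $\varphi$ solve~\eqref{lin} and~\eqref{adj} with the same real $a\in L^\infty(Q)$. Then $\Psi(x,t):=\int_x^1w(y,t)\varphi(y,t)\,dy$ satisfies
\begin{equation}\label{stream}
\max_{\overline Q}|\Psi|\le\frac12\int_\Gamma|\mathbf w\,\varphi| .
\end{equation}
\end{lemma}

\begin{proof}
The function $\Psi$ is continuous on $\overline Q$ and vanishes at $x=1$. Along the path $\Gamma$ from $(1,0)$ to $(1,T)$, it starts and ends at zero, and its total variation is $\int_\Gamma|\mathbf w\varphi|$. Thus the required bound holds on $\partial Q$.

By the energy estimates, both sides of~\eqref{stream} are continuous under $L^2$ convergence of the data and bounded a.e.\ convergence of $a$. So we may assume that $a$ is smooth, and it suffices to exclude interior extrema of $\Psi$ after an arbitrarily small change of the data.

Call a point of $Q$ a double zero of $w$ if $w=w_x=0$ there. We claim that the following can be arranged:
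\begin{itemize}
\item[(a)] $w_{xx}\varphi\ne0$ at each double zero of $w$;
\item[(b)] $\varphi_{xx}w\ne0$ at each double zero of $\varphi$.
\end{itemize}
Let $w^+$ and $\varphi^+$ be solutions that are positive in $Q$, and put $w^\alpha=w-\alpha w^+$, $\varphi^\beta=\varphi-\beta\varphi^+$. By Theorem~\ref{th_sard}, almost every $\alpha$ is a regular value of $w/w^+$. For such $\alpha$, we have $\eps w^\alpha_{xx}=w^\alpha_t\ne0$ at each double zero of $w^\alpha$. The Jacobian of $(w^\alpha,w^\alpha_x)$ there is $-w_t^\alpha w^\alpha_{xx}\ne0$. Hence the double zeros are isolated, and (a) holds for all but countably many $\beta$. The set of pairs $(\alpha,\beta)$ violating (a) is $\sigma$-compact, so it has measure zero by Fubini's theorem. The same argument applies to (b), and the claim follows.

The equations and the conditions at $x=1$ give
\[
\Psi_x=-w\varphi,\qquad\Psi_t=w\varphi-\eps(w_x\varphi-w\varphi_x).
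\]
At a critical point of $\Psi$, we thus have $w\varphi=0$ and $w_x\varphi=w\varphi_x$. One of the last two products vanishes, so both do, and $\Psi_{xx}=0$. There are three cases. If $w=0\ne\varphi$, then $w_x=0$ and $\Psi_{xxx}=-w_{xx}\varphi\ne0$ by (a). If $\varphi=0\ne w$, then $\Psi_{xxx}=-w\varphi_{xx}\ne0$ by (b). If $w=\varphi=0$, then neither zero is double, and $\Psi_{xxx}=-2w_x\varphi_x\ne0$. In each case $\Psi_x=\Psi_{xx}=0\ne\Psi_{xxx}$, so the point is not a local extremum.
\end{proof}

We name the next result by analogy with the Bers--Vekua similarity principle for generalized analytic functions.

\begin{theorem}\label{th_sim}
Let $a,b\in L^\infty(Q)$ be real and $\kappa:=\|b-a\|_*<\infty$. For every solution $\varphi$ of~\eqref{adj} with the potential $a$, there are a solution $\widetilde\varphi$ with the potential $b$ and a measurable function $g$ on $\Gamma$ such that
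\[
\widetilde\varphi=g\,\varphi\quad\text{and}\quad e^{-\kappa/2}\le g\le e^{\kappa/2}\qquad\text{a.e. on }\Gamma .
\]
\end{theorem}

\begin{proof}
For $\tau\in[0,1]$, let $\Lambda_\tau:L^2(0,1)\to L^2(\Gamma)$ map $\xi$ to the trace on $\Gamma$ of the solution of~\eqref{adj} with the potential $a+\tau(b-a)$ and the terminal value $\xi$. By the energy estimates, $\Lambda_\tau$ depends smoothly on $\tau$ in the operator norm. Its range $R(\Lambda_\tau)$ is closed, because the third component of $\Lambda_\tau\xi$ is $\xi$.

The orthogonal complement of $R(\Lambda_\tau)$ consists of the vectors $\mathbf w$ of solutions of~\eqref{lin} with the same potential. Indeed, these vectors belong to it by~\eqref{dual}, and their first two components are arbitrary. A vector of the complement whose first two components vanish is zero.

Fix $\tau$ and $\xi$, and let $\phi$ be the corresponding adjoint solution. We differentiate~\eqref{adj} in $\tau$ and multiply by $w$. This gives
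\[
\int_\Gamma\mathbf w\,\Lambda_\tau'\xi=-\iint_Q(b-a)\,w\phi\,dx\,dt .
\]
Writing $w\phi=-\Psi_x$, integrating by parts in $x$, and applying Lemma~\ref{lem_stream}, we get
\begin{equation}\label{support}
\Big|\int_\Gamma\mathbf w\,\Lambda_\tau'\xi\Big|\le\frac\kappa2\int_\Gamma|\mathbf w\,\Lambda_\tau\xi|\qquad\forall\,\mathbf w\perp R(\Lambda_\tau).
\end{equation}
The set $\{p\,\Lambda_\tau\xi:\ \|p\|_{L^\infty(\Gamma)}\le\kappa/2\}+R(\Lambda_\tau)$ is convex. It is closed, being the sum of a weakly compact set and a closed subspace. Its support function is infinite outside $R(\Lambda_\tau)^\perp$, and on this subspace it equals the right-hand side of~\eqref{support}. By the Hahn--Banach theorem, the set contains $\Lambda'_\tau\xi$. Thus, for some $\zeta$ and $p$,
\begin{equation}\label{step}
\Lambda_\tau'\xi+\Lambda_\tau\zeta=p\,\Lambda_\tau\xi,\qquad|p|\le\kappa/2 .
\end{equation}
The third component of~\eqref{step} shows that $|\zeta|\le\frac\kappa2|\xi|$.

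Take an integer $N>\kappa$ and $\xi_0=\varphi(\cdot,T)$. Given $\xi_j$, choose $\zeta_j,p_j$ by~\eqref{step} with $\tau=j/N$, and set $\xi_{j+1}=\xi_j+\zeta_j/N$. Then $|\xi_j|\le e^{\kappa/2}|\xi_0|$ for $j\le N$, and Taylor's formula gives
\[
\Lambda_{(j+1)/N}\,\xi_{j+1}=(1+p_j/N)\,\Lambda_{j/N}\,\xi_j+O(N^{-2})\quad\text{in }L^2(\Gamma),
\]
uniformly in $j$ (here $\eps$ is fixed). Consequently, $\Lambda_1\xi_N=g_N\Lambda_0\xi_0+O(N^{-1})$, where
\[
\Big(1-\frac{\kappa}{2N}\Big)^N\le g_N:=\prod_{j<N}\Big(1+\frac{p_j}N\Big)\le\Big(1+\frac{\kappa}{2N}\Big)^N .
\]
Along a subsequence, $\xi_N$ converges weakly in $L^2$ and $g_N$ converges weakly-$*$ in $L^\infty$. The limits give $\widetilde\varphi(\cdot,T)$ and $g$.
\end{proof}

\begin{remark}
The constant is optimal. Let $b-a$ be a positive constant and $\varphi>0$, and suppose that $G^{-1}\le g\le G$. The comparison principle gives $\widetilde\varphi(\cdot,0)\le Ge^{-\kappa}\varphi(\cdot,0)$, so that $G\ge e^{\kappa/2}$.
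\end{remark}

\subsection{The adjoint problem without reaction}

We need two facts about~\eqref{adj} with $a=0$. They are counterparts of the two halves of the result in~\cite{KL}, where the upper bound also passes through infinite-time observability and the lower bound uses special adjoint solutions. We give direct proofs, since we need Danckwerts conditions, $L^1$ norms, and information on signs.

For $z\in\mathbb C\setminus[\frac14,\infty)$, put
\[
q=\sqrt{1-4z}\quad(\re q>0),\qquad\mu(z)=\frac{1-q}2=z+z^2+2z^3+\dots,\qquad\nu=\frac{\mu}{1-\mu},
\]
so that $|\nu|<1$. Let $\Phi(\cdot,z)$ solve $\eps^2\Phi''+\eps\Phi'+z\Phi=0$ with $\Phi(0)=1$, $\Phi'(0)=0$, and let $\Delta(z)=\Phi(1,z)+\eps\Phi_x(1,z)$. These functions are entire in $z$, and
\begin{equation}\label{PhiDelta}
\Phi=\frac{1-\mu}{q}\,e^{-\mu x/\eps}\big(1-\nu e^{-qx/\eps}\big),\qquad
\Delta=\frac{(1-\mu)^2}{q}\,e^{-\mu/\eps}\big(1-\nu^2e^{-q/\eps}\big).
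\end{equation}
The function $\Phi(x,z)e^{zt/\eps}$ satisfies the equation and the inlet condition in~\eqref{adj} with $a=0$. It satisfies the outlet condition if and only if $\Delta(z)=0$.

For $0<r\le\frac18$, let $\Sigma_r=\{|z|>r,\ |\arg z|<\frac\pi4\}$, and let $\gamma_r$ be its boundary, oriented upwards. On $\Omega:=\mathbb C\setminus\Sigma_{1/8}$, we have $|\arg(1-4z)|\le\frac{3\pi}4$ and $|1-4z|\ge c(1+|z|)$. Hence $\re q$, $|q|$, and $|1-\mu|$ are all comparable to $(1+|z|)^{1/2}$ on $\Omega$. In particular, $|1-\nu^2e^{-q/\eps}|\ge c$ there.

We shall use the inequalities
\begin{equation}\label{rays}
\re\mu(z)\le(1+3r)\re z,\qquad-\re\mu(-z)\le(1+3r)\re z\qquad\forall\,z\in\gamma_r .
\end{equation}
On the arc, they follow from $|\mu(\pm z)\mp z|\le2|z|^2$. On the rays $z=\tau(1\pm i)$, we use that, for $y>0$, the relation $\re\sqrt{A+iB}\le y$ is equivalent to $A\le y^2-B^2/(4y^2)$. Taking $y=1+2\tau$ gives $\re\sqrt{1+4z}\le1+2\tau$. Taking $y=1-2\tau$ for $\tau<\frac12$ gives $\re\sqrt{1-4z}\ge1-2\tau$, and this is trivial for $\tau\ge\frac12$. Thus~\eqref{rays} is proved.

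\begin{lemma}\label{lem_obs}
Let $T>2$. For small $\eps$, every solution of~\eqref{adj} with $a=0$ satisfies
\[
\|\varphi(\cdot,0)\|_{L^1(0,1)}\le e^{-c/\eps}\,\|\varphi(0,\cdot)\|_{L^1(0,T)} .
\]
\end{lemma}

\begin{proof}
The zeros $z_j$ of $\Delta$ are the eigenvalues of a regular Sturm--Liouville problem. So they are real, and the functions $\Phi(\cdot,z_j)$ are complete in $L^2(0,1)$. Also, $z_j>\frac18$ because $\Delta\ne0$ on $\Omega$. By density, it suffices to consider $\varphi(x,t)=\psi(x,T-t)$ with a finite sum $\psi(x,s)=\sum c_j\Phi(x,z_j)e^{-z_js/\eps}$. Put
\[
I=\int_0^\infty|\psi(0,s)|\,ds,\qquad F(z)=\sum\frac{c_j}{z_j-z}.
\]
On the imaginary axis, $F(z)=\eps^{-1}\int_0^\infty\psi(0,s)e^{zs/\eps}ds$, so $|F|\le I/\eps$ there.

The function $\Delta$ has order $\frac12$ and $\Delta(0)=1$. By Hadamard's theorem, $\Delta(z)=\prod(1-z/z_j)$. Thus $|\Delta(z)/\Delta(-z)|\le1$ for $\re z\ge0$. The function $F(z)\Delta(z)/\Delta(-z)$ is holomorphic in this half-plane and tends to zero at infinity. The maximum modulus principle gives
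\[
|F(z)|\le\frac I\eps\,\Big|\frac{\Delta(-z)}{\Delta(z)}\Big|,\qquad\re z\ge0 .
\]
By the residue theorem, $\psi(x,s)=\frac1{2\pi i}\int_{\gamma_r}F(z)\Phi(x,z)e^{-sz/\eps}dz$ for $s>0$. Choose $r$ with $T_1:=2(1+3r)<T$. Using~\eqref{PhiDelta} and~\eqref{rays}, we get, for $s\ge T$ and small $\eps$,
\[
|\psi(x,s)|\le\frac{KI}\eps\int_{\gamma_r}e^{\re[(1-x)\mu(z)-\mu(-z)-sz]/\eps}|dz|
\le\frac{KI}\eps\int_{\gamma_r}e^{-(s-T_1)\re z/\eps}|dz|\le Ie^{-cs/\eps}.
\]
Taking $x=0$ and integrating over $s\ge T$, we find $I\le2\int_0^T|\psi(0,s)|ds$. Taking $s=T$ completes the proof.
\end{proof}

\begin{lemma}\label{lem_peak}
Let $0<T<2$, $0<\eta<1$, and $\omega\in\{-1,1\}$. There are $c,K>0$ such that, for small $\eps$, problem~\eqref{adj} with $a=0$ has a solution with the following properties:
\begin{itemize}
\item[(i)] $|\varphi(x,T)|\le e^{K/\eps}$ for $x\in[0,1]$;
\item[(ii)] $e^{-2c/\eps}\le\varphi(0,t)\le3e^{-2c/\eps}$ for $t\in[0,T]$;
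\item[(iii)] $|\varphi(\cdot,0)-\omega P|\le e^{-c/\eps}$ on $[0,1]$, where $P\ge0$ vanishes outside $(0,\eta)$ and $\int_0^1P\,dx\ge\eps^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose $S$ and $x_*$ with $\max\{T,1\}<S<2$ and $0<x_*<\min\{\frac\eta2,\frac{2-S}4\}$. Set $\theta=S+x_*-1\in(0,1)$. Then $1-\theta-x\ge x_*$ for $x\le2x_*$. For $j=0,1$ and $s\in[S-T,S]$, define
\[
\psi_j(x,s)=\frac1{2\pi i}\int_{\gamma_r}\frac{\Phi(x,z)}{\Delta(z)}\,e^{-(\theta\mu(-z)+sz)/\eps}\,\frac{dz}{z^j}
=\frac1{2\pi i}\int_{\gamma_r}A\,e^{H(z)/\eps}\,\frac{dz}{z^j},
\]
where
\[
H(z)=(1-x)\mu(z)-\theta\mu(-z)-sz,\qquad A=\frac{1-\nu e^{-qx/\eps}}{(1-\mu)(1-\nu^2e^{-q/\eps})}.
\]
We have $|A|\le K$ on $\Omega$ and $\re H\le K-c|z|$ on $\gamma_r$. Hence the integrals converge with all derivatives, and $|\psi_j|\le e^{K/\eps}$. They are real and independent of $r$.

The functions $\psi_j(x,S-t)$ satisfy the equation and the inlet condition in~\eqref{adj}. Applying $1+\eps\partial_x$ at $x=1$ cancels the denominator $\Delta$. The remaining integrand is holomorphic and exponentially decaying in $\Sigma_r$, so its integral is zero. Thus the outlet condition holds as well.

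\emph{Step 1: vertical contours.} Let $x\le2x_*$. Near zero,
\begin{equation}\label{taylor}
H(z)=(S+x_*-s-x)z+(1-\theta-x)z^2+O(z^3).
\end{equation}
There is $\sigma_0\in(0,\frac1{16})$ such that
\begin{equation}\label{vert}
\re H(\sigma+iy)\le H(\sigma)-c\min\{y^2,|y|^{1/2}\}\qquad\text{for }|\sigma|\le\sigma_0,\ y\in\mathbb R .
\end{equation}
For $\sigma=0$, this follows from $\re H(iy)=(1-\theta-x)\re\mu(iy)$. Indeed, $\re\mu(iy)$ is negative for $y\neq0$, behaves as $-y^2$ at zero, and behaves as $-\sqrt{|y|/2}$ at infinity. Further, the $\sigma$-derivative of $\re H(\sigma+iy)-H(\sigma)$ is $\re H'(\sigma+iy)-H'(\sigma)=O(\min\{y^2,1\})$, since $H'$ and $H'''$ are bounded in the strip and $H''(\sigma)$ is real. This proves~\eqref{vert}.

For large $|z|$, we have $\re H'(z)=-s+O(|z|^{-1/2})<0$. So $\re H$ decreases along distant horizontal segments from the line $\re z=\sigma$ to $\gamma_r$, and we may move the contour to this line. For $j=1$ and $\sigma<0$, the pole at zero contributes the residue $1$. By~\eqref{vert},
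\begin{equation}\label{shift}
|\psi_0|+|\psi_1-1|\le\frac K{|\sigma|}\,e^{H(\sigma)/\eps}\quad\text{for }-\sigma_0\le\sigma<0,\qquad|\psi_1|\le\frac K\eps .
\end{equation}
The second bound is obtained with $\sigma=\eps$.

\emph{Step 2: the peak.} Let $s=S$ and $|x-x_*|\le\delta$, where $\delta<x_*/2$ is small and independent of $\eps$. By~\eqref{taylor}, $H'$ has a real zero $\sigma_x$ with
\[
|\sigma_x|\le K|x-x_*|\le\sigma_0,\qquad H''(\sigma_x)\ge x_*,\qquad H(\sigma_x)\ge-K(x-x_*)^2 .
\]
Integrate along $z=\sigma_x+i\sqrt\eps\,y$. By~\eqref{vert}, $|A\,e^{(H(z)-H(\sigma_x))/\eps}|\le Ke^{-c\min\{y^2,|y|^{1/2}\}}$. Dominated convergence gives, uniformly in $x$,
\[
\psi_0(x,S)=\sqrt{\frac{\eps}{2\pi H''(\sigma_x)}}\;\frac{e^{H(\sigma_x)/\eps}}{1-\mu(\sigma_x)}\,(1+o(1)),\qquad\eps\to0 .
\]
Let $P=\psi_0(\cdot,S)$ for $|x-x_*|\le\delta$ and $P=0$ elsewhere. For small $\eps$, we have $P\ge0$, and $P\ge c\sqrt\eps$ for $|x-x_*|\le\sqrt\eps$. Hence $\int_0^1P\,dx\ge\eps^2$.

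\emph{Step 3: away from the peak.} Let either $x=0$, or $s=S$ and $x\le x_*-\delta$. The linear coefficient in~\eqref{taylor} is then at least $\delta$, so $H(\sigma)\le-c$ for a small fixed $\sigma<0$. By~\eqref{shift}, $\psi_0$ and $\psi_1-1$ are exponentially small.

Now let $s=S$ and $x_*+\delta\le x\le1$. We keep the contour $\gamma_r$ with $r=\delta/12$. By~\eqref{rays},
\[
\re H(z)\le\big[(1+\theta-x)(1+3r)-S\big]\re z\le(6r-\delta)\re z=-\tfrac\delta2\re z .
\]
So $\psi_0$ and $\psi_1$ are exponentially small at these points.

Finally, fix $c>0$ such that all the exponentially small quantities of Step~3 are at most $e^{-3c/\eps}$ for small $\eps$. By Step~3 and~\eqref{shift}, $|\psi_1(\cdot,S)|\le K/\eps$ on $[0,1]$. Therefore,
\[
\varphi(x,t)=\omega\,\psi_0(x,S-t)+2e^{-2c/\eps}\,\psi_1(x,S-t)
\]
has the properties (i)--(iii).
\end{proof}

\subsection{Estimates for the nonlinear problem}

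Lemmas~\ref{lem_obs} and~\ref{lem_peak} gain a factor $e^{-c/\eps}$, and Theorem~\ref{th_sim} loses a power of $e^{\|a\|_*}$. We now show that the loss is the smaller of the two. Put $m=n$ if $n<1$, and $m=0$ if $n\ge1$.

\begin{lemma}\label{lem_apriori}
Assume~\eqref{nodead}, and fix $T>0$, $x_1\in(0,1)$, $t_0\in(0,T)$. For small $\eps$, every $C_0\in\mathcal B_M$, and every feed $u$, the solution of~\eqref{dftr} and the potential~\eqref{pot} satisfy:
\begin{itemize}
\item[(i)] the flux $J:=C-\eps C_x$ obeys $J\ge-K(1+C)^m$ in $Q$;
\item[(ii)] $\|a\|_*\le K\eps^{-1/2}$ on the rectangle $(x_1,1)\times(0,T)$;
\item[(iii)] if $|u-\ub|\le\ub/2$, then $\|a\|_*\le K\eps^{-1/2}$ on the rectangle $(0,1)\times(t_0,T)$.
\end{itemize}
\end{lemma}

\begin{proof}
We derive (i) and the estimates~\eqref{entropy}, \eqref{kato} below for the regularized problems, keeping the notation $f$. The constants do not depend on the regularization. The estimates pass to the limit by convergence in $W$ and lower semicontinuity.

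First, we prove (i). Let $B'=k_0(1+B)$, $B(0)=M$, and $Y(y,t)=y+B(t)(1+y)^m$. The function $Z=Y(C,t)-\eps C_x$ is nonnegative at $t=0$ and at $x=1$. It is nonnegative at $x=0$ because $u\ge0$. Since $Y$ is concave in $y$,
\[
\mathcal LZ+f'(C)Z\ge Y_t-Y_yf(C)+f'(C)Y .
\]
For $n\ge1$, the right-hand side is at least $Cf'(C)-f(C)\ge0$. For $n<1$, it is at least $B'(1+C)^n-(1+B)k_0C^n\ge0$. The maximum principle gives $Z\ge0$, which is (i).

For $n=1$, we have $a=k_0$, and (ii), (iii) are trivial. Let $n\ne1$, $\gamma=2|n-1|$, and $E(y)=(1+y)^{-\gamma}$. Multiplying the equation by $E'(C)$, we get
\[
\frac d{dt}\int_0^1E(C)dx+\eps\int_0^1E''(C)C_x^2dx=-E(C)\Big|_0^1+E'(C)(u-C)\Big|_{x=0}-\int_0^1E'(C)f(C)dx .
\]
The functions $E$, $yE'$, and $fE'$ are bounded, and $E'u\le0$. Therefore,
\begin{equation}\label{entropy}
\iint_Q(1+C)^{-\gamma-2}C_x^2\,dx\,dt\le K/\eps .
\end{equation}

\emph{The case $n>1$.} We use a barrier of Keller--Osserman type, $U=A(x^{-\beta}+\beta x)$ with $\beta=\frac2{n-1}$. It satisfies $U(0+)=\infty$, $U'(1)=0$, and
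\[
\mathcal LU+f(U)\ge Ax^{-\beta-2}\big(k_0A^{n-1}-\beta(\beta+2)\big)\ge0
\]
for a large constant $A\ge M$. Hence $C\le U\le K$ for $x\ge x_1$, whatever the feed. Under the assumption of (iii), $C\le\max\{M,2\ub\}$ everywhere. The function $h$ in~\eqref{pot} is Lipschitz on bounded sets. So, by~\eqref{ss}, $|a|\le K$ and $|a_x|\le K(1+|C_x|)$ on the respective rectangles. Now (ii) and (iii) follow from~\eqref{entropy} and the Cauchy--Schwarz inequality.

\emph{The case $n<1$.} The function $h$ is bounded. Moreover, $|h'(y)|\le Ky^{n-1}$ for $y\le1$, and $|h'(y)|\le Ky^{n-2}$ for $y\ge1$. Thus $|a|\le K$ and, on every interval $I$,
\begin{equation}\label{var}
\Var_Ia\le K\Big(1+\Var_If(\min\{C,1\})+\int_I(1+C)^{n-2}|C_x|\,dx\Big).
\end{equation}
Since $2(n-2)=-\gamma-2$, the time integral of the last term is at most $K\eps^{-1/2}$ by~\eqref{entropy}.

To estimate the middle term, we use Kato's argument for $V=C_x$. This function satisfies $\mathcal LV+f'(C)V=0$ and $V(1,t)=0$. Take smooth functions $\chi(x)\ge0$ and $\zeta(y)\ge0$ such that $\chi=0$ near $0$, $\chi=1$ on $[x_1,1]$, $\zeta=1$ on $[0,1]$, and $\zeta=0$ on $[2,\infty)$. Multiply the equation for $V$ by $\chi\,\zeta(C)\,V/\sqrt{V^2+\delta^2}$ and integrate by parts. Dropping the nonnegative term with $V_x^2$ and letting $\delta\to0$, we get
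\[
\int_0^1\chi\zeta\,\big(|V|_t+|V|_x+f'|V|\big)dx+\eps\int_0^1(\chi'\zeta+\chi\zeta'V)\,|V|_x\,dx\le0,
\]
where $\zeta$, $f$, and their derivatives are evaluated at $C$. By the equation for $C$,
\[
\zeta\,(|V|_t+|V|_x)=(\partial_t+\partial_x)(\zeta|V|)-\zeta'|V|(\eps V_x-f).
\]
Since $V|V|_x=|V|V_x$, the two terms containing $\eps\chi\zeta'$ cancel. Another integration by parts gives
\[
\frac d{dt}\int_0^1\chi\zeta|V|dx+\int_0^1\chi\zeta f'|V|dx\le\int_0^1\big(\chi'\zeta+\eps\chi''\zeta+\eps\chi'\zeta'V-\chi\zeta'f\big)|V|dx .
\]
The right-hand side is at most $K\int_{\{C\le2\}}(|V|+\eps V^2)dx$. Integrating in time and using~\eqref{entropy} and $|C_0'|\le M$, we obtain
\begin{equation}\label{kato}
\int_0^T\Var_{(x_1,1)}f(\min\{C,1\})\,dt\le K\eps^{-1/2}.
\end{equation}
Together with~\eqref{var}, this proves (ii).

For (iii), put $b_1=\ub/(4T)$ and $b_2=b_1+f(\ub)$. If $\eps b_2\le\ub/4$, then $b_1t-b_2x$ is a subsolution of~\eqref{dftr}. Hence $C\ge b_1t_0/2$ for $t\ge t_0$ and $x\le x_2:=\min\{\frac12,\frac{b_1t_0}{2b_2}\}$. In this region, $|\partial_xf(\min\{C,1\})|\le K|C_x|$ and $C\le K$, so~\eqref{entropy} applies. On $(x_2,1)$, we use~\eqref{kato} with $x_2$ in place of $x_1$.
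\end{proof}

\subsection{A lower bound for all nonnegative feeds}

\begin{theorem}\label{th_lower}
Assume~\eqref{nodead}. Let $M,d>0$, $x_0\in[0,1)$, and $0<T<2(1-x_0)$. There are $K,\eps_0>0$ with the following property. If $\eps<\eps_0$ and $C_0\in\mathcal B_M$ satisfies $|C_0(x_0)-\Cb(x_0)|\ge d$, then, for every feed $u\ge0$, the solution of~\eqref{dftr} satisfies
\[
\|C(\cdot,T)-\Cb\|_{L^1(0,1)}\ge e^{-K/\eps}.
\]
\end{theorem}

\begin{proof}
Choose $\eta>0$ such that $x_0+2\eta<1$, $2\eta(M+f(\ub))\le d/2$, and $T<2(1-x_1)$, where $x_1=x_0+\eta$. By~\eqref{ss}, there is a sign $\omega$ with $\omega w(\cdot,0)\ge d/2$ on $[x_0,x_0+2\eta]$.

We regard the section $(x_1,1)$ as a reactor of its own. On it, $w$ solves a problem of the form~\eqref{lin} with the input
\[
\widetilde u(t)=J(x_1,t)-(\Cb-\eps\Cb')(x_1),
\]
where the last term is bounded by~\eqref{ss}. This input need not be bounded below uniformly, so we first compare the quantities $X_\pm=\int_0^T\widetilde u_\pm\,dt$. For $\chi(x)=e^{-(x-x_1)/\eps}$, we have $\chi'J=(\chi C)_x$. Hence the equation $C_t+J_x=-f(C)$ gives
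\[
\frac d{dt}\int_{x_1}^1\chi\,C\,dx\le J(x_1,t)-C(x_1,t).
\]
It follows that $\int_0^TC(x_1,t)dt\le K+X_+$. By Lemma~\ref{lem_apriori}(i) and Jensen's inequality,
\begin{equation}\label{Xpm}
X_-\le K(1+X_+)^m .
\end{equation}

Now replace $x$, $t$, $\eps$ by $(x-x_1)/(1-x_1)$, $t/(1-x_1)$, $\eps/(1-x_1)$, and keep the notation. We obtain problem~\eqref{lin} on $Q$ with $T<2$ and the input $\widetilde u$. Estimate~\eqref{Xpm} remains valid, $|w(\cdot,0)|\le K$, and $\omega w(\cdot,0)\ge d/2$ on $(0,\eta)$. By Lemma~\ref{lem_apriori}(ii),
\[
G:=e^{\|a\|_*/2}\le e^{K/\sqrt\eps}.
\]

Take $\varphi$ and $c$ from Lemma~\ref{lem_peak}. By Theorem~\ref{th_sim}, problem~\eqref{adj} with the potential $a$ has a solution with the trace $g\varphi$ on $\Gamma$, where $G^{-1}\le g\le G$. Identity~\eqref{dual} and properties (ii), (iii) of $\varphi$ give
\begin{equation}\label{key}
\int_0^1(w\,g\varphi)(x,T)\,dx\ge\frac{d\,\eps^2}{2G}-KGe^{-c/\eps}+e^{-2c/\eps}\Big(\frac{X_+}G-3GX_-\Big).
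\end{equation}
Since $m<1$, estimate~\eqref{Xpm} and Young's inequality imply
\[
\frac{X_+}G-3GX_-\ge-KG^{\frac{1+m}{1-m}},
\]
regardless of the size of $X_+$. Every fixed power of $G$ is at most $e^{K/\sqrt\eps}$. So, for small $\eps$, the right-hand side of~\eqref{key} is at least $d\eps^2/(4G)$. By property (i), its left-hand side is at most $Ge^{K/\eps}\|w(\cdot,T)\|_{L^1}$. Returning to the original variables proves the theorem.
\end{proof}

\subsection{Exact settling after twice the residence time}

\begin{theorem}\label{th_upper}
Assume~\eqref{nodead}, and let $M>0$ and $T>2$. There are $c,\eps_0>0$ with the following property. For every $\eps<\eps_0$ and every $C_0\in\mathcal B_M$, there is a feed with $|u-\ub|\le e^{-c/\eps}$ for which the solution of~\eqref{dftr} satisfies $C(\cdot,T)=\Cb$.
\end{theorem}

\begin{proof}
We use the classical fixed point scheme for semilinear control problems (see, e.g.,~\cite{FPZ}). Fix $t_0>0$ with $T-t_0>2$, and let $c_1$ be the constant of Lemma~\ref{lem_obs} for the horizon $T-t_0$. The set
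\[
\mathcal U=\big\{u_w\in L^2(0,T):\ u_w=0\text{ on }(0,t_0),\ |u_w|\le e^{-c_1/(2\eps)}\big\}
\]
is convex. In the weak topology, it is compact and metrizable. For small $\eps$, its elements satisfy $|u_w|\le\ub/2$.

For $u_w\in\mathcal U$, let $a[u_w]$ be the potential~\eqref{pot} of the solution with the feed $\ub+u_w$. The deviation $w_1=w(\cdot,t_0)$ does not depend on $u_w$, and $|w_1|\le K$. Let $\mathcal F(u_w)$ be the set of all $\widetilde u\in\mathcal U$ such that
\begin{equation}\label{null}
\int_0^1w_1\varphi(x,t_0)\,dx+\int_{t_0}^T\widetilde u(t)\varphi(0,t)\,dt=0
\end{equation}
for every solution $\varphi$ of~\eqref{adj} on $(t_0,T)$ with the potential $a[u_w]$. This set is convex.

To show that it is nonempty, we apply Theorem~\ref{th_sim} with $b=0$ to each such $\varphi$. Lemmas~\ref{lem_obs} and~\ref{lem_apriori}(iii) give
\[
\|\varphi(\cdot,t_0)\|_{L^1(0,1)}\le e^{K/\sqrt\eps-c_1/\eps}\,\|\varphi(0,\cdot)\|_{L^1(t_0,T)} .
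\]
Thus $\varphi(0,\cdot)\mapsto-\int_0^1w_1\varphi(x,t_0)dx$ is a well-defined functional on a subspace of $L^1(t_0,T)$. Its norm is at most $e^{-c_1/(2\eps)}$ for small $\eps$, and a Hahn--Banach extension gives an element of $\mathcal F(u_w)$.

Next, let $u_j\rightharpoonup u_w$ and $\widetilde u_j\rightharpoonup\widetilde u$ in $\mathcal U$, with $\widetilde u_j\in\mathcal F(u_j)$. The corresponding solutions of~\eqref{dftr} are bounded in $W\cap L^\infty(Q)$, and their time derivatives are bounded in $L^2(0,T;H^1(0,1)')$. By the Aubin--Lions lemma and uniqueness, they converge in $L^2(Q)$ to the solution with the feed $\ub+u_w$. Hence $a[u_j]\to a[u_w]$ boundedly and in measure. The adjoint solutions with a fixed terminal value then converge in $W$, and~\eqref{null} passes to the limit. So the graph of $\mathcal F$ is closed.

By Theorem~\ref{th_kak}, there is $u_w\in\mathcal F(u_w)$. The corresponding deviation solves~\eqref{lin} with the potential $a[u_w]$. By~\eqref{dual} and~\eqref{null}, $w(\cdot,T)$ is orthogonal to all terminal values, so it is zero.
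\end{proof}

We now return to the question of~\cite{YZB}. In our units, its theoretical rate is $\lambda_T=1/(16\eps)$ (the subscript does not refer to the horizon), and its weight is $\rho(x)=e^{-x/(2\eps)}$. For a given $C_0\ne\Cb$, define the best average decay rate and the minimal settling time by
\[
\lambda^*(T)=\sup_{u\ge0}\frac1T\log\frac{\|w(\cdot,0)\|_{L^2_\rho}}{\|w(\cdot,T)\|_{L^2_\rho}},\qquad
T_{\min}=\inf\{T:\ C(\cdot,T)=\Cb\text{ for some feed}\},
\]
where $\|w\|^2_{L^2_\rho}=\int_0^1\rho w^2dx$.

\begin{corollary}\label{cor}
Assume~\eqref{nodead}. Let $C_0\in\mathcal B_M$, possibly depending on $\eps$, satisfy
\begin{equation}\label{inlet}
\inf\big\{x\in[0,1]:\ \liminf_{\eps\to0}|C_0(x)-\Cb(x)|>0\big\}=0 .
\end{equation}
Then, for each fixed $T>0$ and small $\eps$,
\[
\lambda_T\le\lambda^*(T)\le K\lambda_T\quad\text{if }T<2,\qquad\qquad\lambda^*(T)=\infty\quad\text{if }T>2,
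\]
where $K$ depends on $T$ and on the family of profiles, but not on $\eps$. Moreover, $T_{\min}\to2$ as $\eps\to0$. In physical units, this limit is $2l/v$.
\end{corollary}

\begin{proof}
For the constant feed, $\|w(\cdot,t)\|_{L^2_\rho}\le e^{-\lambda_Tt}\|w(\cdot,0)\|_{L^2_\rho}$ by~\cite[estimate (4.7)]{YZB}. Hence $\lambda^*(T)\ge\lambda_T$. If $T<2$, condition~\eqref{inlet} provides $x_0$ and $d$ for Theorem~\ref{th_lower}. Since $\|w(\cdot,T)\|_{L^2_\rho}\ge e^{-1/(4\eps)}\|w(\cdot,T)\|_{L^1}$ and $\|w(\cdot,0)\|_{L^2_\rho}\le K$, we get $\lambda^*(T)\le K/\eps$. Also, $T_{\min}\ge T$, because a solution that reaches $\Cb$ earlier can be kept there by the feed $\ub$. The assertions for $T>2$ follow from Theorem~\ref{th_upper}.
\end{proof}

\begin{remark}
Every feedback law that produces a feed is covered by Theorem~\ref{th_lower}, even if it is nonlinear, time-varying, or uses the full state. By Theorem~\ref{th_upper}, the limit of $T_{\min}$ is unchanged if the feed is confined to an arbitrarily small fixed neighborhood of $\ub$. A more powerful actuator therefore does not reduce the limiting settling time.
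\end{remark}

\section{Examples}

By~\eqref{ss}, the following families lie in some $\mathcal B_M$ and satisfy~\eqref{inlet}:
\begin{itemize}
\item the start-up of a reactor that contains no reactant, $C_0=0$;
\item a change of the operating point, where $C_0$ is the steady state of another constant feed;
\item the initial deviation used in the simulations of~\cite{YZB}, which for $l=1$ is $w(x,0)=x-\frac{x^2}2+\frac{\eps}{1-\alpha}$ with $\alpha\in[0,\frac12]$.
\end{itemize}

For the values $l=1\,m$, $v=0.01\,m\,s^{-1}$, and $k=0.001$ of~\cite{YZB}, we have $k_0=0.1$. Condition~\eqref{nodead} holds for the orders $n=1,2,10$ considered there, and for $n=\frac12$ if $\ub>0.0025$. In the plug flow model, the constant feed establishes the steady state within $100\,s$. In the dispersed model, the minimal settling time in all three situations tends to $200\,s$ as $D_{ax}\to0$. This statement is asymptotic and gives no numerical bound for the value $Pe=4$ used in~\cite{YZB}.

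\section{Conclusion}

The decay rate of~\cite{YZB} has been compared with the performance of all nonnegative feeds for the nonlinear DFTR at large P\'eclet numbers. For uniformly bounded Lipschitz initial profiles satisfying~\eqref{inlet}, and under condition~\eqref{nodead}, it can be improved by at most a constant factor on each fixed horizon shorter than $2l/v$. On each longer horizon, the steady state can be reached exactly. The threshold concerns exact settling and the order of the decay exponent; the unavoidable deviation before it is exponentially small in the P\'eclet number.

Several questions remain. We have not computed the optimal constant in Theorem~\ref{th_lower}, or the limit of $T_{\min}$ for deviations supported away from the inlet. Steady states with a dead core, for which~\eqref{nodead} fails, lead to unbounded potentials and are not covered. Finally, Lemma~\ref{lem_stream} uses that the equation is scalar and real, so non-isothermal models would require a different argument.

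\end{document}
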